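# On semialgebraic sets, every Mordukhovich normal traps projected gradient descent with Robbins–Monro step sizes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Olikier and Waldspurger proved that projected gradient descent with backtracking accumulates only at Bouligand stationary points, on any closed set. This paper shows how much of that guarantee is lost when the line search is replaced with Robbins–Monro step sizes, with or without gradient noise. Given a closed semialgebraic set, a point of it, and any Mordukhovich normal at that point, we construct a continuously differentiable function whose negative gradient there is that normal and for which the point is a trap. This means that, under any martingale noise of bounded variance, runs started from a suitable open set with small enough steps converge to the point with probability close to one. With Gaussian noise, they do so with positive probability from every initial point. Thus Bouligand stationarity fails wherever the set is not Clarke regular. Two examples with convex polynomial objectives give exact thresholds for step sizes of order $k^{-\gamma}$. In particular, for an isotropic quadratic on a union of two $d$-dimensional subspaces, with Gaussian noise and $\gamma<1$, a non-Bouligand-stationary limit has positive probability if and only if $\gamma d>2$.

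## 1. Introduction

Let $C$ be a nonempty closed subset of a Euclidean space $\mathcal E$, and consider minimizing a $C^1$ function $f:\mathcal E\to\mathbb R$ on $C$. Denote by $\widehat N_C(x)\subseteq N_C(x)$ the regular and limiting normal cones to $C$ at $x$. A point $x\in C$ is *Bouligand stationary* (B-stationary) if $-\nabla f(x)\in\widehat N_C(x)$, and *Mordukhovich stationary* (M-stationary) if $-\nabla f(x)\in N_C(x)$. The set is *Clarke regular* at $x$ if the two cones coincide. At a point that is M-stationary but not B-stationary, $f$ still decreases at first order along some tangent direction.

By [15, Theorem 1.2], the accumulation points of projected gradient descent (PGD) are B-stationary. The version analyzed there restarts a backtracking line search, at each iteration, from a step size bounded away from zero. When only noisy gradients are available, the usual substitute is stochastic PGD (SPGD):
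$$x_{k+1}\in P_C\big(x_k-\alpha_k(\nabla f(x_k)+\xi_k)\big).\tag{1.1}$$
Here $P_C$ is the projection onto $C$, and the step sizes are deterministic. The standard requirement on them is the Robbins–Monro condition
$$\alpha_k>0,\qquad \sum_k\alpha_k=\infty,\qquad\sum_k\alpha_k^2<\infty.\tag{1.2}$$
A *run with noise level $\sigma\ge0$ started at time $j$* is a sequence $(x_k)_{k\ge j}$ in $C$ that satisfies (1.1) and is adapted to a filtration $(\mathcal F_k)$, where $\xi_k$ is $\mathcal F_{k+1}$-measurable and
$$\mathbb E[\xi_k\mid\mathcal F_k]=0,\qquad\mathbb E[\|\xi_k\|^2\mid\mathcal F_k]\le\sigma^2.$$

One might expect B-stationarity to survive. SPGD uses the same global projection as PGD, and noise is known to drive iterates away from many spurious critical points. This paper shows that, on a semialgebraic set, no condition stronger than M-stationarity survives.

**Definition 1.1.** Fix the step sizes. A point $\bar x\in C$ is a *trap* for $f$ if, for every $\sigma\ge0$, there exist a nonempty relatively open set $U\subseteq C$ and numbers $\varepsilon_j\to0$ with the following property: every run with noise level $\sigma$ started at time $j$ in $U$ converges to $\bar x$ with probability at least $1-\varepsilon_j$.

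**Theorem 1.2.** *Let $C$ be closed and semialgebraic, and assume (1.2). For every $\bar x\in C$,*
$$N_C(\bar x)=\{-\nabla f(\bar x)\mid f\in C^1(\mathcal E),\ \bar x\text{ is a trap for }f\}.\tag{1.3}$$
*If moreover $\alpha_k=O(k^{-\gamma})$ with $\gamma>\frac12$, then $f$ can be taken semialgebraic and depending on the step sizes only through $\gamma$.*

In [15, (1.3)–(1.4)], the regular and proximal normal cones are described as the sets of negative gradients at local minimizers. Equation (1.3) is an algorithmic counterpart for the third cone. Its substance is the inclusion $\subseteq$, in which one function serves for all noises.

**Corollary 1.3.** *Let $C$ be closed and semialgebraic, assume (1.2), and suppose that $C$ is not Clarke regular at $\bar x$. There is $f\in C^1(\mathcal E)$ for which $\bar x$ is not B-stationary and the following holds. If the $\xi_k$ are independent of the past and share a centered law with finite variance and full support, then SPGD converges to $\bar x$ with positive probability from every $x_0\in C$.*

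By [15, Proposition 7.1], this applies at every point outside the top stratum of four sets: sparse vectors, nonnegative sparse vectors, matrices of bounded rank, and positive-semidefinite matrices of bounded rank.

The gradients constructed for Theorem 1.2 are in general not Lipschitz continuous. The next two results have convex polynomial objectives, and they identify exactly the rates of decay for which the failure occurs. In both, $\alpha_k=A(k+1)^{-\gamma}$ with $A>0$, and the origin is M-stationary but not B-stationary.

**Theorem 1.4.** *Let $C$ be the union of the two coordinate axes of $\mathbb R^2$, and let $\gamma\in(0,1]$.*

- *If $\gamma>\frac12$, the origin is a trap for $(s,u)\mapsto\frac12(s-1)^2+\frac{u^{N+2}}{2N+4}$ for every large enough even $N$.*
- *If $\gamma\le\frac12$, the origin is not a trap for any semialgebraic $C^1$ function $f$ with $-\nabla f(0)=(1,0)$.*

The exponent $\frac12$ in Theorem 1.2 therefore cannot be lowered. Slower decay is nevertheless no general remedy.

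**Theorem 1.5.** *Let $C=(\mathbb R^d\times\{0\})\cup(\{0\}\times\mathbb R^d)$ and $f(x)=\frac12\|x-x_*\|^2$, where $x_*=(a,0)$ and $a\neq0$. Let the $\xi_k$ be standard Gaussian and independent of the past. Let $\gamma\in(0,1)$ and $x_0\in C$.*

- *If $\gamma d>2$, SPGD converges to the origin with positive probability.*
- *If $\gamma d\le2$, SPGD converges to $x_*$ almost surely.*

For $d=1$, this is the instance studied in [15, §8].

Section 2 collects background material, and section 3 discusses earlier work. Theorem 1.2 and Corollary 1.3 are proven in section 4, and Theorems 1.4 and 1.5 in section 5. Section 6 concludes.

## 2. Elements of variational analysis and semialgebraic geometry

Following [19, Chapter 6], $v\in\widehat N_C(x)$ means that $\langle v,x'-x\rangle\le o(\|x'-x\|)$ for $x'\in C$. The cone $\widehat N_C(x)$ is closed, and it is orthogonal to every $C^1$ submanifold contained in $C$ and passing through $x$. The graph of $N_C$ is the closure of the graph of $\widehat N_C$.

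If $x\in C$, $z\in\mathcal E$, and $x^+\in P_C(z)$, then $z-x^+\in\widehat N_C(x^+)$ and, as in [15, Proposition 2.1],
$$\|z-x^+\|\le\|z-x\|,\qquad\|x^+-x\|\le2\|z-x\|,\qquad\|x^+-x\|^2\le2\langle z-x,x^+-x\rangle.\tag{2.1}$$

We use the following standard facts [2].

- Sets defined from semialgebraic sets by first-order formulas are semialgebraic. This applies to the graph of $\widehat N_C$ when $C$ is semialgebraic.
- Every point in the closure of a semialgebraic set is the endpoint of a semialgebraic curve in that set (curve selection).
- The graph of a semialgebraic function lies in the zero set of a nonzero polynomial.
- Near $0^+$, a semialgebraic function of one variable is a convergent Puiseux series, which can be differentiated termwise. In particular its sign is eventually constant, and if it is positive it eventually lies strictly between $t^m$ and $t^{-m}$ for some $m$.

We also need Verdier stratifications.

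**Theorem 2.1** ([21], [13]). *Let $\Gamma\subseteq C$ be semialgebraic sets. There is a finite partition of $C$ into semialgebraic $C^1$ submanifolds, called strata, such that $\Gamma$ is a union of strata and the following holds. If $S_0\ne S$ are strata and $y\in S_0\cap\overline S$, then there is $Q$ such that*
$$d(w,T_xS)\le Q\|w\|\,\|x-y\|$$
*for all $w\in T_yS_0$ and all $x\in S$ near $y$.*

## 3. Traps in the literature

The theorem of [15] has been extended to the proximal gradient method [8] and to methods with momentum [9]; see also [16] for constant step sizes. Levin, Kileel, and Boumal [10] gave the name *apocalypse* to a sequence along which the measure of B-stationarity vanishes although the limit is not B-stationary. They exhibited one that is followed by a method projecting onto tangent cones. The traps below are related to this phenomenon, but they are followed by a method that projects onto $C$ itself, and they withstand noise.

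For semialgebraic data and bounded iterates, Davis, Drusvyatskiy, Kakade, and Lee [4, §6] proved that SPGD accumulates at points where $-\nabla f$ belongs to the Clarke normal cone. Where $C$ is Clarke regular, this is B-stationarity. Corollary 1.3 shows that Clarke regularity is necessary for such a conclusion.

Sufficiently rich noise avoids linearly unstable equilibria [17], active strict saddles [1, 3], and sharply repulsive critical points [20]. The nonsmooth results concern the critical points of generic problems. Our traps are not generic, since M- and B-stationarity coincide for generic semialgebraic problems [16]. Counterexamples to avoidance for the stochastic subgradient method on nonsmooth functions have recently been given in [11, 12]. To the best of our knowledge, it was not known that every limiting normal of every semialgebraic set can be realized, nor were the thresholds for B-stationarity in Theorems 1.4 and 1.5.

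Three ingredients of our proofs come from earlier work.

- A one-dimensional stochastic approximation can converge to a degenerate equilibrium from one side [18, 7].
- The iterates can be split into a distance to a manifold and a coordinate along it, with the Verdier condition controlling their interaction [1, 3]. In those papers the manifold passes through the limit and the objective varies sharply away from it. Here the manifold is a curve that *ends* at the limit, the constants may blow up at its end, and no sharpness is available.
- The criterion in Theorem 1.5 is in the spirit of the Dvoretzky–Erdős test for random walks [5].

## 4. Traps for a continuous gradient

Take $\bar x=0$. The idea is to dig a valley along a curve in $C$ that leads to the origin and carries regular normals converging to the prescribed vector. The floor of the valley descends so slowly that the iterates remain much farther from the origin than one step size.

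The obstacle is that $C$ may be singular all along the curve. Each projection then shifts the iterate along the curve by as much as the step size times its distance to the curve. The walls of the valley must make these shifts summable while keeping $f$ of class $C^1$.

The proof has three parts: the geometry of $C$ along the curve, the construction of $f$, and the analysis of the iterates.

### 4.1. First part: the geometry along a curve of normals

In sections 4.1–4.3, we are given continuous semialgebraic maps $y,v:[0,t_0)\to\mathcal E$ such that
$$y(t)\in C,\qquad\|y(t)\|=t,\qquad v(t)\in\widehat N_C(y(t))\qquad(0<t<t_0).\tag{4.1}$$
Put $\bar v=v(0)$. After reducing $t_0$, both maps are smooth on $(0,t_0)$, and $\langle v(t),y'(t)\rangle=0$. Their Puiseux expansions give a unit vector $e$ such that, as $t\to0$,
$$y(t)/t\to e,\quad y'(t)\to e,\quad ty''(t)\to0,\quad t^2y'''(t)\to0,\quad tv'(t)\to0.\tag{4.2}$$
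In particular, $\langle\bar v,e\rangle=0$.

For small $r_0>0$, consider the open convex set
$$\mathcal K=\{x\in\mathcal E\mid\|x\|<2\langle x,e\rangle,\ \|x\|<r_0\}.$$
For $x\in\mathcal K$, the function $t\mapsto\langle x-y(t),y'(t)\rangle$ on $[\|x\|/4,2\|x\|]$ equals $\langle x,e\rangle-t+o(\|x\|)$ and has derivative $-1+o(1)$, uniformly as $x\to0$. It therefore has a unique zero $\tau(x)=\langle x,e\rangle+o(\|x\|)$. The function $\tau$ is smooth and semialgebraic, and $\tau(y(t))=t$.

Define $r(x)=x-y(\tau(x))$ and $\rho(x)=\|r(x)\|$. Implicit differentiation gives
$$\nabla\tau=\frac{y'(\tau)}{\|y'(\tau)\|^2-\langle r,y''(\tau)\rangle},\qquad \mathrm Dr=I-y'(\tau)\nabla\tau^\top.\tag{4.3}$$
Consequently $\nabla\tau$ is orthogonal to $r$ and to $v(\tau)$, and
$$\mathrm Dr^\top r=r,\qquad\mathrm Dr^\top v(\tau)=v(\tau).$$
By (4.2), we can choose $r_0$ so that, on $\mathcal K$, the denominator in (4.3) is at least $\frac12$ and
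$$\tau,\rho\le1,\quad\tfrac12\le\|\nabla\tau\|^2\le2,\quad\|\nabla^2\tau\|\le\tau^{-1},\quad\|\mathrm Dr\|\le2,\quad\|v'(\tau)\|\le\tau^{-1}.\tag{4.4}$$

**Proposition 4.1.** *There exist $\delta\in(0,\frac12]$, an integer $m\ge2$, and $t_1>0$ with the following property. Let*
$$\mathcal H=\{x\in\mathcal K\mid\tau(x)\le t_1,\ \rho(x)\le\tau(x)^m\}.$$
*For all $x\in C\cap\mathcal H$ and $n\in\widehat N_C(x)$, with $\tau,r,\rho$ evaluated at $x$,*
$$|\langle n,r\rangle|\le\|n\|\rho^{1+\delta},\qquad\langle v(\tau),r\rangle\le\rho^{1+\delta},\tag{4.5}$$
$$|\langle n,y'(\tau)\rangle|\le\|n\|\,\tau^{-m}\rho.\tag{4.6}$$

*Proof.* Let $C_t=\{x\in C\mid x-y(t)\perp y'(t)\}$. For $s\in(0,1)$, let $h(t,s)$ be the supremum of
$$s^{-1}\max\{|\langle n,x-y(t)\rangle|,\ \langle v(t),x-y(t)\rangle\}$$
over $x\in C_t$ with $\|x-y(t)\|=s$ and $n\in\widehat N_C(x)$ with $\|n\|\le1$. Set $h(t,s)=0$ if there is no such $x$. The function $h$ is nonnegative and semialgebraic.

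We claim that $h(t,s)\to0$ as $s\to0$ for each fixed $t$. For the second term in the maximum, this is the definition of a regular normal. If it failed for the first term, curve selection would give semialgebraic curves $x(s)\in C$ and $n(s)\in\widehat N_C(x(s))$ with
$$\|x(s)-y(t)\|=s,\qquad\|n(s)\|\le1,\qquad|\langle n(s),x(s)-y(t)\rangle|\ge cs$$
for some $c>0$. This is impossible, because $\langle n(s),x'(s)\rangle=0$ and $x'(s)-(x(s)-y(t))/s\to0$.

Let $p$ be a nonzero polynomial, of degree $D\ge1$, such that $p(t,s,h(t,s))=0$. For all but finitely many $t$, the polynomial $p(t,\cdot,\cdot)$ is nonzero. For such $t$, either $h(t,\cdot)$ vanishes near $0$, or $h(t,s)\sim cs^\beta$ with $c,\beta>0$. In the second case, two distinct monomials $s^ih^l$ of $p(t,\cdot,\cdot)$ must have the same order $i+l\beta$, so $\beta\ge1/D$.

Put $\delta=1/(2D)$. For small $t$, the supremum of those $s\in(0,1)$ for which $h(t,s')\le s'^\delta$ on $(0,s]$ is a positive semialgebraic function of $t$. It therefore exceeds $t^m$ for large $m$ and small $t$. This proves (4.5).

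For (4.6), apply Theorem 2.1 with $\Gamma=y((0,t_0))$. For all small $t$, the point $y(t)$ lies in one and the same stratum $S_0\subseteq\Gamma$, whose tangent line at $y(t)$ is spanned by $y'(t)$. Let $x\in C_t$ be close to $y(t)$, and let $n\in\widehat N_C(x)$.

- If $x\in S_0$, then $x=y(t)$ and $\langle n,y'(t)\rangle=0$.
- Otherwise $x$ lies in a stratum $S$ with $y(t)\in\overline S$. Since $n\perp T_xS$, we have $|\langle n,y'(t)\rangle|\le\|n\|\,d(y'(t),T_xS)$.

Hence there is $Q\ge1$ such that $|\langle n,y'(t)\rangle|\le Q\|n\|\|x-y(t)\|$ whenever $x\in C_t$ and $\|x-y(t)\|\le1/Q$. The infimum of these $Q$ is semialgebraic in $t$, so it is smaller than $t^{-m}$ for large $m$ and small $t$. $\square$

From now on, $M=2m+2$.

### 4.2. Second part: the function

The walls of the valley will have slope $\omega(\rho)$, and its floor will have slope $\tau q(\tau)$.

**Lemma 4.2.** *Under (1.2), there exist:*

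- *a continuous, concave, nondecreasing function $\omega$ on $[0,\infty)$ with $\omega(0)=0$, $\omega(1)=1$, and $\omega(s)\ge s^{\delta/2}$ on $[0,1]$;*
- *a continuous nondecreasing function $q:[0,\infty)\to[0,\frac12]$ that is positive on $(0,\infty)$;*
- *numbers $b_k\in(0,1]$ with $q(b_k)\le1/(k+1)$;*

*such that, with $a_k=\alpha_k^2/\omega(\alpha_k)$,*
$$\sum_kb_k^{-2M}a_k<\infty.\tag{4.7}$$
*If $\alpha_k=O(k^{-\gamma})$ with $\gamma>\frac12$, one can take $\omega(s)=s^\nu$ and $q(t)=\frac12\min\{t,1\}^N$. Here $\nu\in(0,\delta/2]$ is any rational number with $\gamma(2-\nu)>1$, and $N$ is any integer with $\gamma(2-\nu)-2M/N>1$.*

*Proof.* For the last statement, take $b_k=(k+1)^{-1/N}$.

In general, choose a strictly decreasing sequence $0<s_i\le2^{-2i/\delta}$, $i\ge1$, such that $\sum_{k:\alpha_k\le s_i}\alpha_k^2\le4^{-i}$. Set
$$\omega(s)=\sum_{i\ge1}2^{-i}\min\{1,s/s_i\}.$$
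Then $\omega=1$ on $[s_1,\infty)$, and $\omega(s)\ge2^{-i}\ge s^{\delta/2}$ on $(s_{i+1},s_i]$. It follows that $\sum_ka_k<\infty$.

Let $R_k=\sum_{i\ge k}a_i$ and $b_k=(R_k/R_0)^{1/(4M)}$. The sequence $(b_k)$ decreases strictly to $0$. Moreover, (4.7) holds because $a_kR_k^{-1/2}\le2(R_k^{1/2}-R_{k+1}^{1/2})$. Finally, let $q$ interpolate linearly the values $q(b_k)=1/(2k+2)$, with $q(0)=0$ and $q=\frac12$ on $[1,\infty)$. $\square$

Let $\Omega(s)=\int_0^s\omega$ and $\varphi(t)=\int_0^tsq(s)\,ds$. On $\mathcal K$, define
$$g=\varphi(\tau)+\Omega(\rho)-\langle v(\tau),r\rangle.$$
This function is $C^1$, and (4.3) gives
$$\nabla g=-v(\tau)+\big(\tau q(\tau)-\langle v'(\tau),r\rangle\big)\nabla\tau+\omega(\rho)\frac r\rho,\tag{4.8}$$
where the last term is $0$ if $\rho=0$. In particular, $\nabla g$ is bounded. The orthogonality relations yield
$$\langle\nabla g,r\rangle=\rho\,\omega(\rho)-\langle v(\tau),r\rangle,\qquad\langle\nabla g,\nabla\tau\rangle=\big(\tau q(\tau)-\langle v'(\tau),r\rangle\big)\|\nabla\tau\|^2.\tag{4.9}$$

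Points of $\mathcal H$ satisfy $x=\tau e+o(\tau)$. We may therefore reduce $t_1$ so that
$$\mathcal H\subseteq\mathcal K':=\{x\mid\|x\|<\tfrac43\langle x,e\rangle,\ \|x\|<r_0/2\}.$$

**Proposition 4.3.** *There is $f\in C^1(\mathcal E)$ with $-\nabla f(0)=\bar v$ and $f=g$ on $\mathcal K'$. It is semialgebraic when $\omega$ and $q$ are the power functions of Lemma 4.2.*

*Proof.* By (4.2) and (4.8), $\nabla g(x)\to-\bar v$ as $x\to0$ in $\mathcal K$. Since $\langle\bar v,e\rangle=0$, we also have
$$g(x)+\langle\bar v,x\rangle=\varphi(\tau)+\Omega(\rho)-\langle v(\tau)-\bar v,r\rangle+\langle\bar v,y(\tau)\rangle=o(\|x\|).$$
Let $\chi(x)=\chi_0(\langle x,e\rangle/\|x\|)\,\chi_1(\|x\|)$, where $\chi_0$ and $\chi_1$ are semialgebraic $C^1$ cutoff functions chosen so that $\chi=1$ on $\mathcal K'$ and the support of $\chi$ lies in $\mathcal K\cup\{0\}$. Then $\|\nabla\chi(x)\|=O(1/\|x\|)$. Set $f(0)=0$ and
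$$f(x)=-\langle\bar v,x\rangle+\chi(x)\big(g(x)+\langle\bar v,x\rangle\big),$$
the second term being zero outside $\mathcal K$. That term is $C^1$ away from the origin, it is $o(\|x\|)$, and its gradient tends to $0$ at the origin. $\square$

### 4.3. Third part: the iterates follow the curve

In this section, $f$ is any $C^1$ function with $\nabla f=\nabla g$ on $C\cap\mathcal H$, and $B=1+\sup_{\mathcal K}\|\nabla g\|$.

Let $\theta(s)=s/\omega(s)$, with $\theta(0)=0$. By concavity of $\omega$, the function $\theta$ is nondecreasing. On $[0,1]$ it satisfies $s\le\theta(s)\le s^{\delta/2}$. We follow the iterates through two functions on $\mathcal K$:
$$\Lambda(x)=\int_0^{\rho(x)}\theta(s)\,ds,\qquad L(x)=\log\tau(x).$$
The first is chosen so that it decreases at a rate proportional to $\rho$, which is the quantity that has to be summed. It satisfies
$$\nabla\Lambda=r/\omega(\rho),\qquad\|\nabla\Lambda\|\le1,\qquad\tfrac12\rho^2\le\Lambda\le\rho^{1+\delta/2}.\tag{4.10}$$

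Its gradient has the modulus of continuity
$$\|\nabla\Lambda(x)-\nabla\Lambda(x')\|\le8\,\theta(\|x-x'\|)\qquad(x,x'\in\mathcal K).\tag{4.11}$$
To see this, let $0<\|r'\|\le\|r\|$ and $h=\|r-r'\|>0$. Concavity gives $\omega(\|r\|)/\omega(\|r'\|)\le\|r\|/\|r'\|$, and $\|r\|\ge h/2$. Hence
$$\Big\|\frac r{\omega(\|r\|)}-\frac{r'}{\omega(\|r'\|)}\Big\|\le\frac{h+\|r\|-\|r'\|}{\omega(\|r\|)}\le\frac{2h}{\omega(h/2)}\le4\theta(h).$$
The bound extends to $r'=0$ by continuity. Now (4.11) follows because $r$ is 2-Lipschitz on $\mathcal K$ and $\theta(2s)\le2\theta(s)$.

**Lemma 4.4.** *There is $c_1$, depending only on $m$, with the following property. Let $\alpha,\kappa\in(0,1]$, $\xi\in\mathcal E$, and $\zeta=B+\|\xi\|$. Let $x\in C\cap\mathcal H$ and $x^+\in P_C(x-\alpha(\nabla f(x)+\xi))$. Assume that $x^+\in\mathcal H$, that $8\alpha\zeta\le\tau(x)$, and that $\rho(x),\rho(x^+)\le\kappa^{2/\delta}$. Then, with unspecified arguments equal to $x$,*
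$$\Lambda(x^+)\le\Lambda(x)-\alpha\rho\,(1-\kappa-\kappa\zeta)-\alpha\langle\nabla\Lambda,\xi\rangle+52\,\frac{\alpha^2\zeta^2}{\omega(\alpha)},\tag{4.12}$$
$$\big|L(x^+)-L(x)+\alpha\|\nabla\tau\|^2q(\tau)+\alpha\langle\nabla L,\xi\rangle\big|\le c_1\tau^{-m-1}(\alpha\zeta\rho+\alpha^2\zeta^2).\tag{4.13}$$

*Proof.* Write $x^+-x=-\alpha(\nabla f(x)+\xi)-n$. By (2.1) and (4.4),
$$n\in\widehat N_C(x^+),\quad\|n\|\le\alpha\zeta,\quad\|x^+-x\|\le2\alpha\zeta,\quad\rho(x^+)\le\rho+4\alpha\zeta.$$
Since $\zeta\ge1$, we have $\theta(\|x^+-x\|)\le2\alpha\zeta/\omega(\alpha)$. We use (4.11) once for the Taylor remainder and once to replace $\nabla\Lambda(x)$ with $\nabla\Lambda(x^+)$. This gives
$$\Lambda(x^+)\le\Lambda(x)-\alpha\langle\nabla\Lambda,\nabla f+\xi\rangle+|\langle\nabla\Lambda(x^+),n\rangle|+(32+16)\frac{\alpha^2\zeta^2}{\omega(\alpha)}.$$
By (4.5), (4.9), and $\omega(s)\ge s^{\delta/2}$,
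$$\langle\nabla\Lambda,\nabla f\rangle\ge(1-\kappa)\rho,\qquad|\langle\nabla\Lambda(x^+),n\rangle|\le\kappa\alpha\zeta\rho(x^+)\le\kappa\alpha\zeta\rho+4\alpha^2\zeta^2.$$
As $\omega(\alpha)\le1$, this proves (4.12).

On the segment $[x,x^+]\subseteq\mathcal K$, the function $\tau$ stays between $\tau(x)/2$ and $2\tau(x)$. By (4.4), $\|\nabla^2L\|\le12\,\tau(x)^{-2}$ there. Therefore
$$L(x^+)-L(x)=-\alpha\langle\nabla L,\nabla f+\xi\rangle-\langle\nabla L(x^+),n\rangle+O(\tau^{-2}\alpha^2\zeta^2),$$
with an absolute constant. By (4.9) and (4.4), $\langle\nabla L,\nabla f\rangle$ differs from $\|\nabla\tau\|^2q(\tau)$ by at most $2\tau^{-2}\rho$. By (4.3) and (4.6),
$$|\langle\nabla L(x^+),n\rangle|\le2\alpha\zeta\,\tau(x^+)^{-m-1}\rho(x^+).$$
These estimates give (4.13). $\square$

**Proposition 4.5.** *The origin is a trap for $f$. The set $U$ can be chosen to contain a point $y(t_*)$ with $t_*>0$.*

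*Proof.* Fix $\sigma\ge0$, and let $\kappa=\frac12(1+M+B+\sigma)^{-1}$.

*Choice of $U$.* Choose $t_*\in(0,1)$ so small that $y(t_*)\in\mathcal K$ and the following holds for every $t\le t_*$. If $x\in\mathcal K$ satisfies
$$t/2\le\tau(x)\le2t,\qquad\rho(x)\le t^{m+1},\tag{4.14}$$
and if $\|x^+-x\|\le2t^M$, then $x,x^+\in\mathcal H$, $8t^M\le\tau(x)$, and $\rho(x),\rho(x^+)\le\kappa^{2/\delta}$. This is possible because, for small $t$, we have $x^+\in\mathcal K$, $t/4\le\tau(x^+)\le4t$, and $\rho(x^+)\le2t^{m+1}$.

Let $\eta\in(0,1/110]$ be a constant fixed below, and set
$$U=\{x\in C\cap\mathcal K\mid|L(x)-\log t_*|<\eta,\ \Lambda(x)<\eta\,t_*^M\}.$$
This set is relatively open and contains $y(t_*)$. Consider a run started at time $j$ in $U$, where $j$ is so large that $\alpha_k\le\frac14$ for $k\ge j$. Write $\tau_k,\rho_k,\Lambda_k$ for the values of $\tau,\rho,\Lambda$ at $x_k$.

*A reference scale.* Put $t_j=t_*$. Call an index $k$ *good* if $x_k\in\mathcal K$ and (4.14) holds with $(x,t)=(x_k,t_k)$. As long as $k$ is good, define
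$$t_{k+1}=t_k\exp(-\alpha_k\lambda_k),\qquad\lambda_k=\|\nabla\tau(x_k)\|^2q(\tau_k)\in(0,1].$$
Let $T\le\infty$ be the first index that is not good. It is a stopping time, and $T>j$ by (4.10). Put $w_k=t_k^{-M}$. On $\{k<T\}$, the weight $w_{k+1}$ is $\mathcal F_k$-measurable.

We claim that
$$w_{k+1}\le W_k:=(t_*b_k/8)^{-M}\qquad(j\le k<T).\tag{4.15}$$
Each step multiplies $t_i$ by at least $\frac12$. If $i\le k$ and $t_i\le b_k/2$, then $\lambda_i\le2q(b_k)\le2/(k+1)$. All the steps of this kind together therefore multiply $t_i$ by at least $\exp(-\frac12)\ge\frac12$. Hence $t_{k+1}\ge\frac12\min\{t_*,b_k/4\}\ge t_*b_k/8$, which is (4.15).

By (4.7),
$$\Sigma_j:=\sum_{k\ge j}W_k^2a_k\to0\qquad\text{as }j\to\infty.$$

*A likely event.* Let $\zeta_k=B+\|\xi_k\|$ and $\bar\zeta_k=\mathbb E[\zeta_k\mid\mathcal F_k]\le B+\sigma$. For $k<T$, define
$$\mu^1_k=w_{k+1}\alpha_k\langle\nabla\Lambda(x_k),\xi_k\rangle,\qquad\mu^2_k=w_{k+1}\alpha_k\rho_k(\zeta_k-\bar\zeta_k),\qquad\mu^3_k=\alpha_k\langle\nabla L(x_k),\xi_k\rangle,$$
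and set these quantities to zero for $k\ge T$. They are martingale differences with second moments at most $16\sigma^2W_k^2a_k$.

Let $G$ be the event on which all partial sums of the three series $\sum_{k\ge j}\mu^i_k$ lie in $[-\eta,\eta]$ and
$$\sum_{k\ge j}W_k^2a_k\zeta_k^2\le\eta^2.\tag{4.16}$$
The inequalities of Kolmogorov and Markov give
$$\mathbb P(G)\ge1-\big(48\sigma^2+(B+\sigma)^2\big)\Sigma_j/\eta^2.$$
It remains to prove that $x_k\to0$ on $G$.

*On $G$, every index is good.* Let $j\le k<T$. For $j\le i\le k$, (4.15) and (4.16) give $\alpha_i\zeta_i\le t_i^M$. By the choice of $t_*$, Lemma 4.4 applies to each of these steps, and $x_{k+1}\in\mathcal K$.

We have $w_{i+1}-w_i\le M\alpha_iw_{i+1}$, and $\Lambda_i\le\kappa\rho_i$ by (4.10). Multiplying (4.12) by $w_{i+1}$ thus yields
$$w_{i+1}\Lambda_{i+1}\le w_i\Lambda_i-w_{i+1}\alpha_i\rho_i\big(1-\kappa(1+M+\bar\zeta_i)\big)-\mu_i^1+\kappa\mu_i^2+52\,w_{i+1}a_i\zeta_i^2.$$
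The factor in parentheses is at least $\frac12$. Summing over $i$, we obtain
$$w_{k+1}\Lambda_{k+1}+\tfrac12\sum_{i=j}^kw_{i+1}\alpha_i\rho_i\le55\eta.\tag{4.17}$$
By (4.10), $\rho_{k+1}^2\le110\eta\,t_{k+1}^M\le t_{k+1}^{2m+2}$. This is the second half of (4.14).

Next, sum (4.13), using $\tau_i^{-m-1}\le2^{m+1}w_{i+1}$:
$$\Big|\log\frac{\tau_{k+1}}{t_{k+1}}\Big|\le2\eta+2^{m+1}c_1\sum_{i=j}^k\big(w_{i+1}\alpha_i\rho_i\bar\zeta_i+\mu_i^2+w_{i+1}\alpha_i^2\zeta_i^2\big).$$
By (4.16) and (4.17), the right-hand side is at most
$$2\eta+2^{m+1}c_1\big(110(B+\sigma)+2\big)\eta.$$
Fix $\eta$ so that this is at most $\log2$. Then $k+1$ is good. By induction, $T=\infty$ on $G$.

*Convergence.* On $G$, the sequence $(t_k)$ decreases to some $t_\infty\ge0$. If $t_\infty>0$, then $\lambda_k\ge\frac12q(t_\infty/2)>0$ for all $k$, and $\sum_k\alpha_k=\infty$ forces $t_k\to0$, a contradiction. Hence $t_k\to0$, and $\|x_k\|\le\tau_k+\rho_k\to0$. $\square$

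### 4.4. Proofs of Theorem 1.2 and Corollary 1.3

*Proof of Theorem 1.2.* We first prove $\subseteq$. Let $\bar v\in N_C(0)$.

Suppose that $\bar v\notin\widehat N_C(0)$. Since $\widehat N_C(0)$ is closed, $(0,\bar v)$ lies in the closure of the semialgebraic set
$$\{(x,v)\mid x\in C\setminus\{0\},\ v\in\widehat N_C(x)\}.$$
Curve selection, followed by reparametrization by $\|x\|$, gives $y$ and $v$ satisfying (4.1) with $v(0)=\bar v$. Propositions 4.3 and 4.5 provide the required function.

Suppose now that $\bar v\in\widehat N_C(0)$. Apply sections 4.1–4.3 to the set $C\times\mathbb R$, with $y(t)=(0,t)$ and $v(t)=(\bar v,0)$. In this case
$$g(x,s)=f(x)+\varphi(s),\qquad f(x):=\Omega(\|x\|)-\langle\bar v,x\rangle.$$
By Proposition 4.5, the origin is a trap for $F(x,s)=f(x)+\varphi(|s|)$, with a set $U$ containing $(0,t_*)$. A run for $f$ on $C$, paired with the noiseless gradient iteration for $\varphi(|\cdot|)$ started from $t_*$, is a run for $F$ on $C\times\mathbb R$. Thus the origin is a trap for $f$, with the set $\{x\in C\mid(x,t_*)\in U\}$. Moreover, $-\nabla f(0)=\bar v$.

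In both cases, the statement about semialgebraic functions follows from the last part of Lemma 4.2.

We now prove $\supseteq$. If the origin is a trap for $f$, then some noiseless run converges to it. Put $d_k=(x_{k+1}-x_k)/\alpha_k$. By (2.1), $(d_k)$ is bounded, and
$$-\nabla f(x_k)-d_k\in\widehat N_C(x_{k+1}),\qquad\langle\nabla f(x_k),d_k\rangle\le-\tfrac12\|d_k\|^2.$$
If $-\nabla f(0)\notin N_C(0)$, the first relation gives $\|d_k\|\ge c>0$ for large $k$. The second then gives $\langle\nabla f(0),d_k\rangle\le-c^2/4$ for large $k$. Since $\sum_k\alpha_k=\infty$, we get $\langle\nabla f(0),x_k\rangle\to-\infty$, a contradiction. $\square$

*Proof of Corollary 1.3.* Apply Theorem 1.2 to a vector of $N_C(\bar x)\setminus\widehat N_C(\bar x)$. Choose $j\ge1$ with $\varepsilon_j<1$, a point $x'\in U$, and $s>0$ such that every point of $C$ within distance $2s$ of $x'$ lies in $U$.

Since the noise has full support, $x_{j-1}-\alpha_{j-1}(\nabla f(x_{j-1})+\xi_{j-1})$ is within distance $s$ of $x'$ with positive probability. All its projections then lie in $U$. Conditionally on $\{x_j\in U\}$, the sequence $(x_k)_{k\ge j}$ is a run started at time $j$ in $U$, so it converges to $\bar x$ with positive probability. $\square$

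## 5. Exact thresholds on two simple examples

On both sets considered here, a projection keeps a block of coordinates of largest norm and sets the other block to zero. Moreover, $\widehat N_C(0)=\{0\}$ and $N_C(0)=C$.

### 5.1. Two lines: proof of Theorem 1.4

Let $\gamma>\frac12$. Take $y(t)=(0,t)$ and $v(t)=(1,0)$, with the power functions of Lemma 4.2. The set $C\cap\mathcal H$ lies on the second axis, where (4.8) reads $\nabla g(0,t)=(-1,t^{N+1}/2)$. This is also the gradient of the stated polynomial, so Proposition 4.5 applies.

Let $\gamma\le\frac12$, and let $f$ be semialgebraic and $C^1$ with $-\nabla f(0)=(1,0)$. Take $\xi_k=(0,\epsilon_k/4)$, where the $\epsilon_k$ are independent uniform signs. We show that $x_k\to0$ has probability zero, whatever the starting time and point.

On that event, for large $k$, the step before projection increases the first coordinate by at least $7\alpha_k/8$ and changes the second by at most $3\alpha_k/8$. For large $k$, this has three consequences.

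- The iterate is not on the nonnegative first half-axis, since its first coordinate would then increase forever.
- The iterates do not remain on the negative first half-axis, since $\sum_k\alpha_k=\infty$.
- An iterate on the second axis is followed by one on the second axis, the only alternative being the positive first half-axis.

Thus eventually $x_k=(0,u_k)$ and
$$|u_{k+1}|\ge7\alpha_k/8>|u_{k+1}-u_k|.$$
The sign of $u_k$ is therefore eventually constant. By semialgebraicity, so is the sign of $\partial_2f(0,u_k)$. Since
$$\alpha_k\epsilon_k/4=u_k-u_{k+1}-\alpha_k\partial_2f(0,u_k),$$
the partial sums of $\sum_k\alpha_k\epsilon_k$ are bounded above or bounded below. This has probability zero, because the $\alpha_k$ are bounded and $\sum_k\alpha_k^2=\infty$. $\square$

### 5.2. Two subspaces: proof of Theorem 1.5

Write $\xi_k=(\xi_k',\xi_k'')$. While the iterates stay in the first or the second subspace, they follow, respectively, the *free recursions*
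$$s_{k+1}=(1-\alpha_k)s_k+\alpha_k(a-\xi_k'),\qquad u_{k+1}=(1-\alpha_k)u_k-\alpha_k\xi_k''.$$
Ties have probability zero. Up to ties, the iterate leaves the first subspace at step $k$ exactly when $\|s_{k+1}\|<\alpha_k\|\xi_k''\|$. It leaves the second exactly when
$$\|u_{k+1}\|<\alpha_k\|a-\xi_k'\|.\tag{5.1}$$
Below, $c$ and $c'$ are positive constants depending only on $d,a,A,\gamma$.

Since $\gamma<1$, there is $j_0$ such that $\alpha_k\le\frac12$ and $\alpha_{k+1}\ge(1-\alpha_k)\alpha_k$ for $k\ge j_0$. For $k>j\ge j_0$, let $\pi_{j,k}=\prod_{i=j}^{k-1}(1-\alpha_i)$, with $\pi_{k,k}=1$. Given their values at time $j$, the free variables $u_k$ and $s_k-a$ are Gaussian. Their means are $\pi_{j,k}u_j$ and $\pi_{j,k}(s_j-a)$, and their covariance is $V_{j,k}I$, where $V_{j,k}=\sum_{i=j}^{k-1}\alpha_i^2\pi_{i+1,k}^2$. We have
$$\tfrac14\alpha_k\min\{1,(k-j)\alpha_k\}\le V_{j,k}\le2\alpha_k.\tag{5.2}$$
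The upper bound follows by induction from $V_{j,k+1}=(1-\alpha_k)^2V_{j,k}+\alpha_k^2$. For the lower bound, $2\alpha_i\pi_{i+1,k}^2\ge\pi_{i+1,k}^2-\pi_{i,k}^2$ gives $V_{j,k}\ge\frac12\alpha_k(1-\pi_{j,k}^2)$, and $\pi_{j,k}\le\exp(-(k-j)\alpha_k)$.

By (5.2) and the Borel–Cantelli lemma, the free recursions converge almost surely, to $a$ and $0$ respectively.

**The case $\gamma d>2$.** Run the free recursion from $u_{j_0}=0$. For large $k$, the variable $u_{k+1}$ has density at most $c'\alpha_k^{-d/2}$, and it is independent of $\xi_k'$. The probability of (5.1) is thus at most $c'\alpha_k^{d/2}$, which is summable. Hence, for some $j>j_0$, with positive probability (5.1) occurs for no $k\ge j$.

Since $u_j$ has a density, there is a set $U\subseteq\mathbb R^d$ of positive Lebesgue measure such that this probability is positive conditionally on each $u_j\in U$. The point that SPGD projects to obtain $x_j$ has a positive density on $\mathbb R^{2d}$, so $x_j\in\{0\}\times U$ with positive probability. With positive probability, the iterates then follow the free recursion forever and converge to the origin.

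**The case $\gamma d\le2$.** We show that, almost surely, the iterates do not stay in the second subspace forever and switch only finitely often. They then eventually follow the free recursion in the first subspace, and converge to $x_*$.

*Step 1: the second subspace is always left.* Run the free recursion from any time $j\ge j_0$ and any point $u_j$. Let $E_k=\{\|u_k\|\le\alpha_k\}$. There is $k_1$ such that $\|\pi_{j,k}u_j\|\le\sqrt{\alpha_k}$ and $(k-j)\alpha_k\ge1$ for $k\ge k_1$. By (5.2), for $k\ge k_1$ and $j\le i<k$,
$$\mathbb P(E_k)\ge c\,\alpha_k^{d/2},\qquad\mathbb P(E_k\mid\mathcal F_i)\le c'\big(\alpha_k^{d/2}+(k-i)^{-d/2}\mathbf 1_{\{(k-i)\alpha_k<1\}}\big).$$
Let
$$Z_K=\sum_{k=k_1}^K\mathbf 1_{E_k},\qquad S_K=\sum_{k=k_1}^K\alpha_k^{d/2},\qquad G_K=\sum_{1\le l\le1/\alpha_K}l^{-d/2}.$$
Then $\mathbb EZ_K\ge cS_K$ and $\mathbb EZ_K^2\le(1+2c'S_K+2c'G_K)\,\mathbb EZ_K$.

We have $S_K\to\infty$ because $\gamma d\le2$. Moreover, $G_K=o(S_K)$:

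- for $d\ge3$, $G_K$ is bounded;
- for $d=2$, $G_K=O(\log K)$ and $S_K\asymp K^{1-\gamma}$;
- for $d=1$, $G_K=O(K^{\gamma/2})$ and $S_K\asymp K^{1-\gamma/2}$.

By the Cauchy–Schwarz inequality, some $E_k$ with $k>j$ occurs with probability at least $c/(2c')$. This bound does not depend on $j$ or $u_j$, so Lévy's zero–one law shows that infinitely many $E_k$ occur almost surely.

On $E_k$, the conditional probability of (5.1) is at least $\mathbb P(1+\|\xi_k''\|<\|a-\xi_k'\|)$, a positive constant. By the conditional Borel–Cantelli lemma, (5.1) occurs almost surely.

*Step 2: a favorable arrival is often final.* Let $\hat a=a/\|a\|$. We claim that there is $R>0$ such that, for all large $j$, if $x_j=(s_j,0)$ with $\langle s_j,\hat a\rangle\ge R\alpha_j$, then the iterates stay in the first subspace forever with conditional probability at least $\frac12$.

For the free recursion and $k=j+l$, the variable $h_k=\langle s_k,\hat a\rangle$ is Gaussian with mean $\pi_{j,k}h_j+(1-\pi_{j,k})\|a\|$. Leaving at step $k-1$ requires $h_k\le\alpha_{k-1}\|\xi''_{k-1}\|$.

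- Suppose $l\le1/\alpha_j$. For large $j$, we have $\alpha_k\ge\alpha_j/2$, so $\pi_{j,k}\ge\frac14$ and $1-\pi_{j,k}\ge l\alpha_j/4$. The mean is at least $c(R+l)\alpha_j$ and the variance is at most $l\alpha_j^2$. The probability of the required inequality is at most $c'\exp(-c(R+l))$.
- Suppose $l>1/\alpha_j$. The mean is at least $\|a\|/8$ and the variance is at most $2\alpha_k$. The probability is at most $c'\exp(-c/\alpha_k)$.

The sum of these bounds is at most $\frac12$ when $R$ and $j$ are large, which proves the claim.

*Step 3: there are finitely many switches.* A switch from the second subspace at step $k$ lands at $(\alpha_kb,0)$, where $b=a-\xi_k'$. Call it *favorable* if $\langle b,\hat a\rangle\ge R$. There is $p>0$ such that
$$\mathbb P(\langle b,\hat a\rangle\ge R,\ \|b\|>s)\ge p\,\mathbb P(\|b\|>s)\qquad\text{for all }s\ge0.$$
Indeed, on every sphere centered at the origin, the density of $b$ increases with $\langle b,\hat a\rangle$. The cap $\{\langle b,\hat a\rangle\ge\|b\|/2\}$ therefore has conditional probability at least its normalized area. This settles $s\ge2R$, and smaller values of $s$ follow from the case $s=2R$ after reducing $p$.

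Given $\mathcal F_k$, the variables $b$ and $u_{k+1}$ are independent. So the conditional probability of a favorable switch at step $k$ is at least $p$ times that of a switch from the second subspace. By the conditional Borel–Cantelli lemma, infinitely many switches would almost surely entail infinitely many favorable ones. By Step 2, each late favorable switch is the last switch with conditional probability at least $\frac12$, so there are almost surely finitely many. $\square$

## 6. Conclusion

The B-stationarity theorem of [15] does not extend to Robbins–Monro step sizes on any closed semialgebraic set that fails to be Clarke regular. By Theorem 1.2, the normals that can trap the method under all noises of bounded variance form exactly the limiting normal cone, the largest of the three cones compared in [15]. Theorems 1.4 and 1.5 show that the failure also occurs for convex polynomials, and that no polynomial rate of decay $k^{-\gamma}$ with $\gamma\in(0,1)$ prevents it on all sets.

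Two questions are not settled here. First, which limiting normals can be realized by functions with a locally Lipschitz continuous gradient? In particular, we do not know whether such a function can trap SPGD with Gaussian noise at a non-B-stationary matrix of bounded rank. Second, does Theorem 1.2 hold for sets definable in an arbitrary o-minimal structure? Our proof uses polynomial growth in Proposition 4.1.

## References

[1] P. Bianchi, W. Hachem, and S. Schechtman, *Stochastic subgradient descent escapes active strict saddles on weakly convex functions*, Math. Oper. Res., 49 (2024).

[2] J. Bochnak, M. Coste, and M.-F. Roy, *Real Algebraic Geometry*, Springer, 1998.

[3] D. Davis, D. Drusvyatskiy, and L. Jiang, *Active manifolds, stratifications, and convergence to local minima in nonsmooth optimization*, arXiv:2108.11832.

[4] D. Davis, D. Drusvyatskiy, S. Kakade, and J. D. Lee, *Stochastic subgradient method converges on tame functions*, Found. Comput. Math., 20 (2020).

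[5] A. Dvoretzky and P. Erdős, *Some problems on random walk in space*, Proc. Second Berkeley Symp. Math. Statist. Probab., 1951.

[6] P. Hall and C. C. Heyde, *Martingale Limit Theory and Its Application*, Academic Press, 1980. (Source for the martingale inequalities and the conditional Borel–Cantelli lemma used in sections 4 and 5.)

[7] K. Karatapanis, *One-dimensional system arising in stochastic gradient descent*, Adv. Appl. Probab., 53 (2021).

[8] K. Kume and I. Yamada, *Asymptotic analysis of gradient mapping-type stationarity measure for the sum of nonconvex nonsmooth functions and applications to proximal gradient-type algorithms*, arXiv:2609.03950.

[9] M. Lapucci and D. Scuppa, *Fully convergent projection-based methods with momentum under nonconvex geometric constraints*, arXiv:2607.22510.

[10] E. Levin, J. Kileel, and N. Boumal, *Finding stationary points on bounded-rank matrices: a geometric hurdle and a smooth remedy*, Math. Program., 199 (2023).

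[11] J. Li, *Nonminimizing attraction of stochastic subgradient methods on semialgebraic functions*, arXiv:2610.11298.

[12] S. Li and J. Hu, *Stochastic subgradient descent at sharply repulsive points: a bounded noise counterexample and Gaussian noise avoidance*, arXiv:2610.07777.

[13] T. L. Loi, *Verdier and strict Thom stratifications in o-minimal structures*, Illinois J. Math., 42 (1998).

[14] H. Robbins and S. Monro, *A stochastic approximation method*, Ann. Math. Statist., 22 (1951). (Origin of condition (1.2).)

[15] G. Olikier and I. Waldspurger, *Projected gradient descent accumulates at Bouligand stationary points*, SIAM J. Optim., 35 (2025); arXiv:2403.02530.

[16] E. Pauwels, *A note on stationarity in constrained optimization*, arXiv:2402.09831.

[17] R. Pemantle, *Nonconvergence to unstable points in urn models and stochastic approximations*, Ann. Probab., 18 (1990).

[18] R. Pemantle, *When are touchpoints limits for generalized Pólya urns?*, Proc. Amer. Math. Soc., 113 (1991).

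[19] R. T. Rockafellar and R. J.-B. Wets, *Variational Analysis*, Springer, 1998.

[20] S. Schechtman, *Stochastic subgradient descent on a generic definable function converges to a minimizer*, arXiv:2109.02455.

[21] J.-L. Verdier, *Stratifications de Whitney et théorème de Bertini–Sard*, Invent. Math., 36 (1976).
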